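\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator*{\col}{col}

\begin{document}
\begin{frontmatter}

\title{Lower bounds for social optimization in noncooperative games with gradient disclosure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A regulator chooses an intervention in $\R^n$ to reduce the sum of the costs of $N$ players at the Nash equilibrium of a strongly monotone game. Gradient-free methods for this task slow down as $n$ grows. With a single player and smooth costs, first derivatives are known to remove the slowdown. This paper shows that they do not remove it when there are many players. In each round, the regulator may learn the entire game at the posted intervention, together with the gradients of all costs at one common strategy profile of its choice. Let $\omega\geq2$ be the size of the largest group of players whose costs may all depend on one another. For small $\epsilon$ that is at least a fixed inverse power of $n$, every randomized regulator needs $\Omega(\min\{n,\omega\}\epsilon^{-2})$ rounds to find an $\epsilon$-stationary intervention. This holds even for smooth, well-conditioned games with interior equilibria. For these games, $\mathcal{O}(\min\{n,\chi\}\epsilon^{-2})$ rounds suffice, where $\chi$ is the chromatic number of the graph of cost dependencies. The bounds match on all perfect graphs. In particular, with unrestricted dependencies and $N\geq n$, finite differences of the social cost are already optimal up to a constant in this setting.
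\end{abstract}

\end{frontmatter}

\section{Introduction}
Prices, tolls and subsidies allow an authority to influence selfish players without dictating their strategies \cite{galeotti,ratliff}. A natural goal is to minimize the social cost, namely the sum of the players' costs at the resulting Nash equilibrium (NE). This is a bilevel problem. Its main difficulty is that the regulator does not know how the NE reacts to the intervention.

Existing methods can be divided according to what the players disclose. The first class differentiates the equilibrium conditions and needs second derivatives of the costs \cite{liu,maljkovic}. The second class uses only equilibria and cost values \cite{du,fischer}. For strongly monotone games with $N$ players and $n$-dimensional interventions, Du, Meng and Hu \cite{du} proposed such a method based on smoothing with radius $\xi$. Their bound gives a smoothed gradient of size $\epsilon$ after $\mathcal{O}(n^3N^3\xi^{-1}\epsilon^{-4})$ iterations. For unconstrained problems, other zeroth-order methods reach approximate stationarity with a linear dependence on $n$, in both the smooth case \cite{nesterov} and the nonsmooth case \cite{ks}.

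A third class uses first derivatives only. When the low level is a single smooth, strongly convex minimization, it finds an $\epsilon$-stationary point with $\mathcal{O}(\epsilon^{-2})$ gradient evaluations up to logarithms, whatever the dimension \cite{kwon,chen}. One may therefore hope to remove the factors $n$ and $N$ in \cite{du} altogether by asking the players for gradients. Obstacles to such methods in asymmetric games were recently discussed in \cite{ho}, while a method that avoids equilibrium sensitivities was given in \cite{vasileiou} for individual linear incentives.

The lower bounds known to us do not decide this question. Those for first-order optimization \cite{carmon,kornowski} and for bilevel optimization \cite{jiliang} contain no factor $n$ or $N$. Recent bounds for zeroth-order nonconvex optimization \cite{zhang,xia,peng} concern an oracle that returns a single number. They do not apply when every player returns a full gradient.

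This paper shows that the hope fails. The reason is that a player's gradient mixes the effect of its own strategy, which determines its response, with the effects of the others' strategies. The contributions are as follows.
\begin{itemize}
\item[i)] A lower bound is proved for arbitrary randomized regulators. Suppose that $K$ interventions are posted and that gradients with respect to the intervention are collected, at a common profile, for $K_s$ of them. For small $\epsilon\geq n^{-\nu}$, an $\epsilon$-stationary point requires
\[
K/n+K_s/\omega\geq c_\nu\,\epsilon^{-2},
\]
where $\omega\geq2$ is the clique number of the graph of cost dependencies. The hard games are smooth and satisfy the assumptions of \cite{du}. All information given to the regulator is exact.
\item[ii)] The bound extends to both stationarity criteria of \cite{du} when their radii are at most $\epsilon$. Hence the dependence on the problem size in \cite{du} cannot be reduced below $\min\{n,N\}$, even with gradient disclosure.
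\item[iii)] For smooth games with interior equilibria, an upper bound $\mathcal{O}(\min\{n,\chi\}\epsilon^{-2})$ is derived, where $\chi$ is the chromatic number. It matches the lower bound whenever $\chi=\omega$, which includes unrestricted dependencies.
\end{itemize}

Several earlier ideas are used. Chains of hidden directions come from \cite{carmon}, and smooth gates that locate the front of a chain come from \cite{arjevani}. Lower bounds for stationary points in low dimension were developed in \cite{vavasis,bubeck,fixeddim}. Gaussian conditioning is standard for matrix--vector queries \cite{simchowitz,amsel}. The upper bound combines graph coloring for derivative estimation \cite{coleman} with warm starts \cite{jiyang}. The new ingredient is to hide each link of a chain in the trace of a random array of externalities, so that it must be paid for separately although all gradients are visible.

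Section \ref{sec2} describes the model and two tools. Section \ref{sec3} presents the hard games and the bounds. Section \ref{sec4} interprets them for vehicle charging, and Section \ref{sec5} concludes. Proofs are in the appendices.

\emph{Notations:} $\|\cdot\|$ is the Euclidean norm or the induced operator norm, $[m]:=\{1,\ldots,m\}$, and $\col$ stacks vectors. For a vector-valued map, $\nabla$ denotes the transposed Jacobian. $\Pi_S$ is the orthogonal projection onto a subspace $S$, and $\mathcal{N}(0,\Sigma)$ is a centered Gaussian law.

\section{Problem formulation and preliminaries}\label{sec2}

\subsection{Problem formulation}
\noindent\textbf{Low-level game.} Given $\theta\in\R^n$, player $i\in[N]$ minimizes $f_i(x,\theta)$ over $x_i\in X_i\subseteq\R^{d_i}$, where $x=\col\{x_i\}\in\R^d$. Write $X=\prod_iX_i$, and let $G=\col\{G_i\}$ with $G_i=\nabla_{x_i}f_i$ be the pseudo-gradient. An undirected graph $\mathcal{G}$ on $[N]$ describes the externalities: $f_i$ may depend on $x_j$ only if $j=i$ or $j$ is adjacent to $i$. Its clique number is $\omega$ and its chromatic number is $\chi$. The costs in \cite{du} are unrestricted in this respect, which corresponds to $\omega=\chi=N$.

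\noindent\textbf{High-level optimization.} Let $f=\sum_if_i$, and let $x(\theta)$ be the NE. The regulator considers
\begin{align}\label{prob}
\min_{\theta\in\R^n}F(\theta):=f(x(\theta),\theta)
\end{align}
and seeks an $\epsilon$-stationary point, that is, a point with $\|\nabla F(\theta)\|\leq\epsilon$.

All constants below are given numerical values, so that no dependence on $n$ or $N$ is concealed in them.

\begin{ass}\label{ass1}
Each $X_i$ is nonempty, compact and convex. Each $f_i$ is twice continuously differentiable on $\R^d\times\R^n$ and $2$-Lipschitz on $X\times\R^n$. The map $G$ is $\frac12$-strongly monotone in $x$ and $2$-Lipschitz in $(x,\theta)$.
\end{ass}

\begin{ass}\label{ass2}
The maps $\nabla f_i$, $\nabla f$ and $\nabla G$ are $2$-Lipschitz. For all $\theta$, the NE lies in the interior of $X$ and $\|\nabla f(x(\theta),\theta)\|\leq2$. Moreover, $F(0)-\inf F\leq1$.
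\end{ass}

Assumption \ref{ass1} implies Assumptions 1 and 2 of \cite{du} with $\Theta=\R^n$, and the NE is unique \cite{facchinei}. Assumption \ref{ass2} shrinks the class, which only strengthens a lower bound. Since $G(x(\theta),\theta)=0$, the implicit function theorem gives
\begin{align}\label{hyper}
\nabla F(\theta)=\nabla_\theta f-\nabla_\theta G\,y^*(\theta),\qquad y^*(\theta):=(\nabla_xG)^{-1}\nabla_xf,
\end{align}
with all derivatives taken at $(x(\theta),\theta)$. Here $\|(\nabla_xG)^{-1}\|\leq2$, $\|y^*\|\leq4$, and $x(\theta)$ is $4$-Lipschitz. Every factor in \eqref{hyper} is thus bounded and Lipschitz. Hence $y^*$ and $\nabla F$ are $L$-Lipschitz for an absolute constant $L$.

\begin{defn}\label{def:round}
In a \emph{round}, the regulator posts $\theta\in\R^n$ and learns the functions $f_i(\cdot,\theta):\R^d\to\R$, $i\in[N]$. In a \emph{sensitivity round}, it also names one profile $x\in\R^d$ and learns $\nabla_\theta f_i(x,\theta)$ for all $i\in[N]$. The regulator knows $\mathcal{G}$ and $X$. It may be adaptive and randomized, and may output any point.
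\end{defn}

A round reveals the exact NE, all cost values and all derivatives in $x$ at the posted $\theta$. Any NE seeking algorithm can therefore be run at no charge. One iteration of Algorithm 1 in \cite{du} takes two rounds. A sensitivity round contains the answer of the usual first-order oracle $(f_i,\nabla f_i)_{i\in[N]}$.

\begin{example}\label{ex}
Take unconstrained scalar strategies and $f_i=\frac12x_i^2-\sum_jx_jU_{ij}^\T\theta$ with $U_{ij}\in\R^n$. Then $x_i(\theta)=U_{ii}^\T\theta$, so the response of the NE is given by the diagonal vectors $U_{ii}$. Player $i$, however, reports $-\sum_jx_jU_{ij}$. This isolates $U_{ii}$ when $x$ is the $i$th unit vector, but the same profile isolates no other diagonal vector.
\end{example}

The game in Example \ref{ex} can be learned once and for all. To obtain a product of $\min\{n,N\}$ and $\epsilon^{-2}$, the obstacle must recur about $\epsilon^{-2}$ times. It must do so with the same players and coordinates, without creating stationary points on the way, and with constants independent of $n$ and $N$.

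\subsection{A gradient estimate}
Define $\sigma(z):=z/\sqrt{1+\|z\|^2}$ in any dimension. Its first two derivatives are bounded by absolute constants. For $\lambda\geq1$, let
\[
r_\lambda(z):=\tfrac{\lambda^2}{4}\sqrt{1+\|z/\lambda\|^2}.
\]

\begin{lem}\label{lem:push}
Let $s(z)=v^\T\sigma(z/\lambda)$ with $\|v\|\geq\frac12$, and let $A\|v\|\geq\lambda^2$. If $s(z)\leq\frac14$, then $\|\nabla r_\lambda(z)-A\nabla s(z)\|\geq\frac1{32}$.
\end{lem}
\begin{proof}
See \ref{app:push}.
\end{proof}

\subsection{A Gaussian estimate}
The next lemma quantifies the obstacle in Example \ref{ex}.

\begin{lem}\label{lem:gauss}
Let $U_{ij}\sim\mathcal{N}(0,I_{n_0}/n_0)$, $i,j\in[m]$, be independent, and put $u=m^{-1/2}\sum_iU_{ii}$. An observer adaptively makes measurements of two kinds.
\begin{itemize}
\item[i)] At cost $1/n_0$, it chooses $z$ with $\|z\|\leq1$ and learns $U_{ij}^\T z$ for all $i,j$.
\item[ii)] At cost $1/m$, it chooses $x\in\R^m$ and learns $\sum_jx_jU_{ij}$ for all $i$.
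\end{itemize}
If the total cost never exceeds $\tau$, then the probability that some chosen $z$ satisfies $u^\T z\geq\frac1{16}$ is at most $256\tau$.
\end{lem}
\begin{proof}
See \ref{app:gauss}.
\end{proof}

\section{Main results}\label{sec3}
A hard social cost is constructed first and is then realized by a game. The lower and upper bounds follow.

Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and lies strictly between these values on $(0,1)$. Put
\[
\Gamma_j(p):=\Gamma(16p-j),\quad j=1,2,3,\qquad \psi(p):=\int_{-\infty}^p\Gamma_1(t)\,dt.
\]
All four functions vanish for $p\leq\frac1{16}$, and $\psi'=1$ for $p\geq\frac18$.

The coordinates are divided into blocks, each with a scale $\lambda\geq1$. Let $R$ be the sum of the functions $r_\lambda$ over the blocks. A \emph{hidden vector} $v$ attached to a block $z$ defines the \emph{signal} $v^\T\sigma(z/\lambda)$. Fix $B=4^b$ with an integer $b\geq1$. A \emph{chain of depth $h$} consists of a function $V$ and an ordered list of hidden vectors. Its last signal is denoted by $q$ and has scale $B^{h/2}$.

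\noindent\textbf{Depth $0$.} There is one block $\zeta\in\R^{n_0}$ of scale $1$ and one hidden vector $u$, called a \emph{key}. Set $q=u^\T\sigma(\zeta)$ and $V=-2q$.

\noindent\textbf{Depth $h+1$.} Take $B$ chains $(V_t,q_t)$, $t\in[B]$, of depth $h$. These copies share the same blocks but have their own hidden vectors. For $B<t\leq B+b$, set $V_t=0$ and $q_t=1$. For each $t\in[B+b]$, add a block in $\R^{n_1}$ of scale
\[
\lambda_t=B^{h/2}\,2^{\max\{t-B,0\}}.
\]
It carries a hidden unit vector $v_t$, called a \emph{marker}, with signal $p_t$. With $p_0=1$, define
\begin{align}
a_t&:=\Gamma_3(p_{t-1})\Big[1-\Gamma\Big(\sum_{j\geq t}\Gamma_2(p_j)^2\Big)\Big],\label{gate}\\
W_t&:=V_t-\lambda_t^2\,\Gamma_3(q_t)(1+p_t),\label{link}\\
V&:=\sum_{t=1}^{B+b}a_tW_t-D_h\sum_{t=1}^{B+b}\lambda_t^2\psi(p_t),\qquad q:=p_{B+b},\label{chain}
\end{align}
where $D_h>0$ is a constant. The hidden vectors are listed in the order: those of copy $1$, then $v_1$, those of copy $2$, then $v_2$, and so on.

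Informally, the gate $a_t$ switches on copy $t$. Completing that copy exposes $v_t$. Moving along $v_t$ records the progress and frees the shared blocks for the next copy. The last $b$ markers raise the scale for use at the next depth.

A chain of depth $\ell\geq1$ has $T=B^\ell$ keys but only $\ell(B+b)+1$ blocks. It has $J=T+(B+b)(T-1)/(B-1)\leq4T$ hidden vectors, with signals $s_1,\ldots,s_J$ and $s_J=q$. Every key is directly followed by a marker. Unfolding \eqref{chain} gives
\begin{align}\label{split}
V=V^\circ-2\sum_{k\in\mathcal{K}}w_ks_k.
\end{align}
Here $\mathcal{K}\subset[J]$ indexes the keys, and $w_k$ is the product of the $\ell$ gates of the copies containing key $k$. The function $V^\circ$ obeys the same recursion as $V$, starting from $V^\circ=0$ at depth $0$.

\begin{lem}\label{lem:chain}
The constants $D_h$ can be chosen, depending only on $h$, so that a chain of depth $\ell$ has the following properties. In i) and ii), every key is assumed to have norm in $[\frac12,3]$, and $C$ depends only on $\ell$.
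\begin{itemize}
\item[i)] $|V|\leq CT$, $\|\nabla V\|\leq C\sqrt T$ and $\|\nabla^2V\|\leq C$. The same bounds hold for $V^\circ$, and the two derivative bounds hold for $R$. At each point, all weights $w_k$ except at most one vanish together with their derivatives. Each $w_k$ and its first two derivatives are bounded by $C$.
\item[ii)] If $q\leq\frac14$, then $\|\nabla(V+R)\|\geq\frac1{32}$.
\item[iii)] Let $O_k$ be the open set where $s_k,\ldots,s_J<\frac1{16}$. On $O_k$, the weights of all keys after the $k$th hidden vector vanish. Neither $V^\circ$ nor any weight changes on $O_k$ when all hidden vectors after the $k$th are replaced by zero. If $k\in\mathcal{K}$, the $k$th may be replaced by zero as well.
\end{itemize}
\end{lem}
\begin{proof}
See \ref{app:chain}.
\end{proof}

By iii), an undiscovered key enters $V$ only through the sum in \eqref{split}. This sum is now routed through the equilibrium.

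Let the blocks have total dimension $n$, and number the players so that $1,\ldots,2m$ form a clique. For each $k\in\mathcal{K}$, take an array of vectors $U^k_{ij}\in\R^{n_0}$, $i,j\in[m]$, and let the key be $u^k=m^{-1/2}\sum_iU^k_{ii}$. Call the arrays \emph{regular} if, for all $k$ and $i$,
\begin{align}\label{regular}
\|u^k\|\geq\tfrac12,\qquad \big\|[U^k_{i1}\ \cdots\ U^k_{im}]\big\|\leq3,\qquad \big\|[U^k_{11}\ \cdots\ U^k_{mm}]\big\|\leq3 .
\end{align}
The last bound gives $\|u^k\|\leq3$. For $\kappa,\rho\in(0,1]$, with $\zeta$ the key block of $\theta/\rho$, define
\begin{align*}
H_{ij}(\theta)&:=4\kappa\rho^2\sum_{k\in\mathcal{K}}w_k(\theta/\rho)\,(U^k_{ij})^\T\sigma(\zeta),\\
g(x,\theta)&:=\kappa\rho^2(V^\circ+R)(\theta/\rho)-\frac1{2\sqrt m}\sum_{i=1}^mx_i .
\end{align*}
Let $X_i=[-1,1]$ for all $i$, $\bar x=\col\{x_i\}_{i\leq m}$, and $\varphi(t)=1-\Gamma(t-1)$. The costs are
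\begin{subequations}\label{game}
\begin{align}
f_i&=\tfrac12x_i^2-\varphi(\|\bar x\|^2)\sum_{j=1}^mH_{ij}(\theta)x_j, && i\in[m],\\
f_{m+1}&=\tfrac12x_{m+1}^2-f_1+g,\\
f_{m+i}&=\tfrac12x_{m+i}^2-f_i, && 2\leq i\leq m,\\
f_i&=\tfrac12x_i^2, && i>2m.
\end{align}
\end{subequations}
The off-diagonal terms $H_{ij}$ affect neither the NE nor the social cost. They only obscure the reported gradients.

\begin{lem}\label{lem:game}
There is $\kappa\in(0,1]$, depending only on $\ell$, such that the following holds. If the arrays are regular and $\rho^2T\leq1$, then game \eqref{game} respects $\mathcal{G}$, satisfies Assumptions \ref{ass1} and \ref{ass2}, and has
\begin{align}\label{F}
F(\theta)=\kappa\rho^2(V+R)(\theta/\rho).
\end{align}
\end{lem}
\begin{proof}
See \ref{app:game}.
\end{proof}

Drawing the arrays and markers at random leads to the main result.

\begin{thm}\label{thm:lower}
For every $\nu\geq1$ there exist $c_\nu,\epsilon_\nu>0$ with the following property. Let $\omega\geq2$ and $n^{-\nu}\leq\epsilon\leq\epsilon_\nu$. Consider a regulator that uses at most $K$ rounds, of which at most $K_s\leq K$ are sensitivity rounds. Suppose that it outputs an $\epsilon$-stationary point with probability at least $\frac12$ for every game on $\mathcal{G}$ with $X_i=[-1,1]$ that satisfies Assumptions \ref{ass1} and \ref{ass2}. Then
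\begin{align}\label{main}
\frac Kn+\frac{K_s}{\omega}\geq\frac{c_\nu}{\epsilon^2}.
\end{align}
In particular, $K\geq\frac12c_\nu\min\{n,\omega\}\epsilon^{-2}$.
\end{thm}
\begin{proof}
See \ref{app:lower}.
\end{proof}

Two relaxed criteria are used in \cite{du}. The first is $\|\nabla\hat F(\theta)\|\leq\epsilon$, where $\hat F$ averages $F$ over a ball of radius $\xi$. The second is $(\delta,\epsilon)$-stationarity: some convex combination of gradients taken within distance $\delta$ of $\theta$ has norm at most $\epsilon$.

\begin{cor}\label{cor:relaxed}
After decreasing $c_\nu$ and $\epsilon_\nu$, Theorem \ref{thm:lower} holds for each of these criteria, provided that $\xi\leq\epsilon$ or $\delta\leq\epsilon$, respectively.
\end{cor}
\begin{proof}
Since $\nabla F$ is $L$-Lipschitz, either criterion implies $\|\nabla F(\theta)\|\leq(1+L)\epsilon$. Apply Theorem \ref{thm:lower} at this accuracy.
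\end{proof}

Next, consider upper bounds. Partition the players into $\chi$ independent sets of $\mathcal{G}$. For $y\in\R^d$, let $y^{(i)}$ agree with $y$ on the set containing player $i$ and vanish elsewhere. Define
\begin{align}\label{probe}
\begin{pmatrix}P_x(y)\\P_\theta(y)\end{pmatrix}:=\frac1\eta\sum_{i=1}^N\big[\nabla f_i(x(\theta)+\eta y^{(i)},\theta)-\nabla f_i(x(\theta),\theta)\big],
\end{align}
where $\eta>0$ is small enough that $\eta\|y\|^2\leq\epsilon/128$ and all profiles lie in $X$. This approximates $\nabla G\,y$ using $\chi$ profiles besides the NE. Algorithm \ref{alg} uses it to track $y^*(\theta)$.

\begin{algorithm}[ht]
\caption{Social Optimization by Grouped Deviations}\label{alg}
\KwIn{$\theta_0=0$, $y=0$, $t_0=\lceil32\ln(128/\epsilon)\rceil$, and $t_k=80$ for $k\geq1$.}
\For{$k=0,1,\ldots$}{
Post $\theta_k$, obtain $x(\theta_k)$, and collect all gradients at $(x(\theta_k),\theta_k)$.\\
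Repeat $t_k$ times: $y\leftarrow y-\frac18(P_x(y)-\nabla_xf)$.\\
Set $g_k=\nabla_\theta f-P_\theta(y)$. If $\|g_k\|\leq3\epsilon/4$, return $\theta_k$.\\
Set $\theta_{k+1}=\theta_k-\frac{\epsilon}{4L}\,g_k/\|g_k\|$.
}
\end{algorithm}

\begin{thm}\label{thm:upper}
Let Assumptions \ref{ass1} and \ref{ass2} hold, and let $\epsilon\in(0,1)$. Algorithm \ref{alg} returns an $\epsilon$-stationary point after $\mathcal{O}(\chi\epsilon^{-2})$ rounds. If $g_k$ is instead computed by forward differences of $F$ with step $\epsilon/(2L\sqrt n)$, it does so after $\mathcal{O}(n\epsilon^{-2})$ rounds, none of which is a sensitivity round.
\end{thm}
\begin{proof}
See \ref{app:upper}.
\end{proof}

Theorems \ref{thm:lower} and \ref{thm:upper} together give the following.

\begin{cor}\label{cor:tight}
Let $\chi=\omega\geq2$ and $n^{-\nu}\leq\epsilon\leq\epsilon_\nu$. Under Assumptions \ref{ass1} and \ref{ass2}, the optimal worst-case number of rounds is of order $\min\{n,\omega\}\epsilon^{-2}$, up to factors depending only on $\nu$. With unrestricted externalities and $N\geq2$, it is of order $\min\{n,N\}\epsilon^{-2}$.
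\end{cor}

\begin{rem}
The regulator can vary the $n$ coordinates of the intervention one at a time, or have groups of players deviate one at a time. In the setting of Corollary \ref{cor:tight}, inequality \eqref{main} shows that no mixture improves on both. For $N\geq n$ and unrestricted externalities, this supports the decision in \cite{du} not to request gradients. Both upper bounds use only equilibria, cost values and first derivatives, so disclosing the whole functions $f_i(\cdot,\theta)$ brings no further gain.
\end{rem}

\begin{rem}
It matters that the gradients in a round refer to a common profile, as they do when players report on what is actually played. If each player could answer at its own hypothetical profile, all terms of \eqref{probe} could be collected at once. Theorem \ref{thm:lower} then bounds the number of distinct pairs $(x,\theta)$ examined. Poor conditioning plays no role: in \eqref{game}, $\nabla_xG$ is the identity near every NE.
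\end{rem}

\begin{rem}
The class in \cite{du} also contains nonsmooth social costs. Corollary \ref{cor:relaxed} applies to that larger class, but its dependence on the accuracy is not claimed to be optimal there. For fixed accuracy and a fixed Lipschitz constant and initial gap of $F$, its linear dependence on $n$ for $\omega\geq n$ is attained by the $(\delta,\epsilon)$-stationarity method of \cite{ks}.
\end{rem}

\section{An illustrative example}\label{sec4}
Consider a variant of the charging problem in \cite{du}. Each of $N$ residents is connected to a station during a fixed time interval, and the tariff has $n$ adjustable parameters. Two residents affect each other's costs only if their intervals overlap. Then $\mathcal{G}$ is an interval graph, so $\omega$ and $\chi$ both equal the peak number $M$ of connected vehicles. A coloring is an assignment of residents to $M$ charging ports. Algorithm \ref{alg} asks all users of one port to deviate together.

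For $M\geq2$ and accuracies as in Corollary \ref{cor:tight}, the optimal number of rounds is of order $\min\{n,M\}\epsilon^{-2}$. It is governed by the peak occupancy and not by the number of residents. Gradient reports improve its order only when the tariff has many more parameters than the station has ports. This is a worst-case statement over all costs satisfying Assumptions \ref{ass1} and \ref{ass2}. Particular models, such as quadratic ones, can be easier.

\section{Conclusion}\label{sec5}
This paper has shown that externalities limit the value of gradient disclosure in social optimization. For smooth games with interior equilibria and small, inverse polynomial accuracies, the optimal number of rounds lies between the orders $\min\{n,\omega\}\epsilon^{-2}$ and $\min\{n,\chi\}\epsilon^{-2}$. The correct graph parameter when $\chi$ greatly exceeds $\omega$ remains to be found, as does the joint dependence on size and accuracy when active constraints make the social cost nonsmooth.

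\appendix

\section{Proof of Lemma \ref{lem:push}}\label{app:push}
Write $\sigma=\sigma(z/\lambda)$, $e=v/\|v\|$, $p=e^\T\sigma$ and $\beta=\|\sigma\|^2$. Then $p\leq\frac12$ and $p^2\leq\beta<1$. Direct differentiation gives $\nabla r_\lambda-A\nabla s=\lambda y$, where
\[
y=\tfrac14\sigma-a(e-p\sigma),\qquad a=A\|v\|\lambda^{-2}\sqrt{1-\beta}\geq\sqrt{1-\beta}.
\]
Hence
\[
y^\T(\sigma-e)=\tfrac14(\beta-p)+a\,[1-p^2-p(1-\beta)].
\]
The bracket is at least $\frac14$ if $p\geq0$, and at least $1-\beta$ if $p<0$. If $\beta\geq\frac34$, the first term is at least $\frac1{16}$ and the second is nonnegative. If $\beta<\frac34$, the second term is at least $\frac18$ and the first is at least $\frac14(p^2-p)\geq-\frac1{16}$. In both cases $y^\T(\sigma-e)\geq\frac1{16}$. The claim follows from $\|\sigma-e\|\leq2$ and $\lambda\geq1$.\qed

\section{Proof of Lemma \ref{lem:gauss}}\label{app:gauss}
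By conditioning on its random seed, assume that the observer is deterministic. Regard $U$ as an isotropic Gaussian element of $\R^m\otimes\R^m\otimes\R^{n_0}$. Let $Z$ and $S$ be the spans of the chosen vectors $z$ and $x$. The measurements reveal exactly the component of $U$ orthogonal to $\R^m\otimes S^\perp\otimes Z^\perp$.

Each measurement is determined by the earlier answers, and orthogonal components of an isotropic Gaussian are independent. By induction on the measurements, the unrevealed component is therefore, given all answers, a centered Gaussian on that subspace with the original variance.

Let $\hat u$ be the conditional mean of $u$ given all answers. Conditionally, $u-\hat u$ has the law of $m^{-1/2}\sum_{i,j}(\Pi_{S^\perp})_{ij}\Pi_{Z^\perp}\tilde U_{ij}$, where $\tilde U$ is an independent copy of $U$. Its conditional second moment is $(1-\dim S/m)(1-\dim Z/n_0)$. Since $\E\|u\|^2=1$,
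\[
\E\|\hat u\|^2=1-\E\|u-\hat u\|^2\leq\E\Big[\frac{\dim S}{m}+\frac{\dim Z}{n_0}\Big]\leq\tau .
\]
For each chosen $z$, the number $u^\T z$ is determined by the answers. Thus $u^\T z=\hat u^\T z\leq\|\hat u\|$. Markov's inequality for $\|\hat u\|^2$ completes the proof.\qed

\section{Proof of Lemma \ref{lem:chain}}\label{app:chain}
The proof is by induction on the depth. Property ii) is proved in the stronger form
\begin{align}\label{strong}
q\leq\tfrac14,\ A\geq0\quad\Longrightarrow\quad\|\nabla(V+R)-A\nabla q\|\geq\tfrac1{32}.
\end{align}
At depth $0$, i) and iii) are immediate, and \eqref{strong} follows from Lemma \ref{lem:push} because $(2+A)\|u\|\geq1$. Assume the claims at depth $h$. Below, $C$ depends only on $h$.

\emph{The gates.} If $a_t>0$, then $p_{t-1}>\frac3{16}$ and $p_j<\frac3{16}$ for all $j\geq t$. So at most one gate is nonzero at any point. A gate that vanishes does so together with all its derivatives, since $\Gamma$ is flat wherever it equals $0$ or $1$.

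The components of the map $(\Gamma_2(p_j))_{j\geq t}$ depend on disjoint blocks of scale at least $\lambda_t$. Its first and second derivatives thus have norms at most $C/\lambda_t$ and $C/\lambda_t^2$. The function $y\mapsto\Gamma(\|y\|^2)$ is constant outside the unit ball, so its first two derivatives are bounded independently of the dimension. Adjacent scales differ by a factor of at most $2$. Together with the induction hypothesis, this gives
\begin{align}\label{bounds}
\|\nabla^ra_t\|\leq C\lambda_t^{-r},\qquad\|\nabla^rW_t\|\leq C\lambda_t^{2-r},\qquad r=0,1,2.
\end{align}
For the second bound, note that $q_t$ has scale $B^{h/2}=\lambda_t$ when $t\leq B$ and is constant otherwise.

\emph{Choice of $D_h$.} Regard $V$ as a function of the old blocks and the variables $p_j$. Then
\begin{align}\label{partial}
-\frac{\partial V}{\partial p_j}=D_h\lambda_j^2\psi'(p_j)+a_j\lambda_j^2\Gamma_3(q_j)-\sum_t\frac{\partial a_t}{\partial p_j}W_t .
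\end{align}
The sum has at most one nonzero term. That term has $t\leq j+1$, hence $\lambda_t\leq2\lambda_j$, and $|\partial a_t/\partial p_j|\leq C$. So the sum is at most $C'\lambda_j^2$ in absolute value, with $C'$ depending only on $h$. Set $D_h=C'+1$.

\emph{Proof of i).} By \eqref{bounds}, the $r$th derivative of $\sum_ta_tW_t$ is bounded by $C\lambda_{B+b}^{2-r}$, and $\lambda_{B+b}^2=B^{h+1}$. The terms of the second sum in \eqref{chain} depend on disjoint blocks, and $\sum_t\lambda_t^2\leq3B^{h+1}$. This proves the bounds on $V$. The same argument applies to $V^\circ$ and to the derivatives of $R$. The claims about the weights follow from those about the gates, because every scale is at least $1$.

\emph{Proof of \eqref{strong}.} Suppose that $q\leq\frac14$ and that the norm in \eqref{strong} is below $\frac1{32}$. The component of that vector in the $j$th new block is $\nabla r_{\lambda_j}-A_j\nabla p_j$, with $A_j\geq-\partial V/\partial p_j$. If $p_j\in(\frac18,\frac14]$, then $\psi'(p_j)=1$ and \eqref{partial} gives $A_j\geq\lambda_j^2$. This contradicts Lemma \ref{lem:push}. Hence every $p_j$ is at most $\frac18$ or exceeds $\frac14$.

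Let $t-1\geq0$ be the last index with $p_{t-1}>\frac14$. Since $q\leq\frac14$, one has $t\leq B+b$. Then $a_t=1$ and all other gates are zero. All partial derivatives of the gates vanish, because these values are extremal.

If $t\leq B$, the component in the old blocks is
\[
\nabla(V_t+R_{\rm old})-\lambda_t^2\Gamma_3'(q_t)(1+p_t)\nabla q_t ,
\]
where $R_{\rm old}$ is the part of $R$ on those blocks. The coefficient $\lambda_t^2\Gamma_3'(q_t)(1+p_t)$ is nonnegative, so the induction hypothesis forces $q_t>\frac14$. If $t>B$, then $q_t=1$. In both cases $\Gamma_3(q_t)=1$, and \eqref{partial} gives $A_t\geq\lambda_t^2$. As $p_t\leq\frac18$, this again contradicts Lemma \ref{lem:push}.

\emph{Proof of iii).} Let the $k$th hidden vector be $v_t$ or belong to copy $t$. On $O_k$, one has $\psi(p_j)=\Gamma_2(p_j)=\Gamma_3(p_j)=0$ for all $j\geq t$, both before and after the replacement. So no gate $a_j$ and no term $\psi(p_j)$ changes. Moreover, $a_j=0$ for $j>t$, which removes all later copies.

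If the $k$th vector is $v_t$, the claim follows because $W_1,\ldots,W_t$ involve no later vector. Otherwise $q_t$, the last signal of copy $t$, is below $\frac1{16}$ before and after the replacement. Then $\Gamma_3(q_t)=0$, so \eqref{link} does not involve $v_t$. The induction hypothesis applied to copy $t$ completes the proof.\qed

\section{Proof of Lemma \ref{lem:game}}\label{app:game}
Here $C$ depends only on $\ell$. All externalities lie within the clique $[2m]$, so the game respects $\mathcal{G}$. Let $H_i=\col\{H_{ij}\}_{j\leq m}$ and $H_{\rm d}=\col\{H_{ii}\}_{i\leq m}$. By \eqref{regular}, Lemma \ref{lem:chain}-i) and $\rho\leq1$, these vector-valued maps and their first two derivatives have norms at most $C\kappa$.

The cutoff vanishes for $\|\bar x\|^2\geq2$. Hence, for $i\leq m$, the first two derivatives of $f_i-\frac12x_i^2$ are bounded by $C\kappa$. The first term of $g$ has gradient at most $C\kappa\rho\sqrt T\leq C\kappa$ and Hessian at most $C\kappa$. The second term is linear, with gradient of norm $\frac12$. Consequently, for all $i\in[N]$,
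\[
\|\nabla f_i\|\leq\sqrt2+\tfrac12+C\kappa\ \text{ on }X\times\R^n,\qquad\|\nabla^2f_i\|\leq1+C\kappa\ \text{ everywhere}.
\]
Also $f=\frac12\sum_{i>m}x_i^2+g$, so $\|\nabla^2f\|\leq1+C\kappa$.

For $i>m$, one has $G_i=x_i$. For $i\leq m$,
\[
G_i=x_i-\varphi(\|\bar x\|^2)H_{ii}-x_i\phi_i,\qquad\phi_i:=2\varphi'(\|\bar x\|^2)H_i^\T\bar x .
\]
The map $\varphi(\|\bar x\|^2)H_{\rm d}$ has first two derivatives bounded by $C\kappa$. Each $\phi_i$ is supported where $\|\bar x\|^2\leq2$ and is bounded by $C\kappa$, together with its first two derivatives. For unit directions $e,e'$ in $(x,\theta)$, the first and second directional derivatives of $x_i\phi_i$ therefore vanish outside that region and are at most $C\kappa(|x_i|+|e_i|+|e'_i|)$ inside it. Summing the squares over $i$ shows that the first two derivatives of $G(x,\theta)-x$ are bounded by $C\kappa$.

For small $\kappa$, Assumption \ref{ass1} and the Lipschitz conditions in Assumption \ref{ass2} follow. Moreover, $\|H_{\rm d}\|<1$. So the profile with $\bar x=H_{\rm d}(\theta)$ and all other strategies zero is interior and solves $G=0$. It is the NE, and $\|\nabla f\|\leq\frac12+C\kappa$ there. Substituting it into $f$ and using \eqref{split} gives \eqref{F}. Finally, $R$ is minimized at $0$, so $F(0)-\inf F\leq2C\kappa\rho^2T\leq1$ for small $\kappa$.\qed

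\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\emph{Step 1: the random game.} Let $\ell=\lceil4\nu\rceil$, take $\kappa$ from Lemma \ref{lem:game}, and set $\rho=64\epsilon/\kappa$. Let $B$ be the largest power of $4$ with $T=B^\ell\leq\rho^{-2}$. Then
\begin{align}\label{T}
4^{-\ell}\rho^{-2}<T\leq n^{2\nu},\qquad B\leq\sqrt n .
\end{align}
By decreasing $\epsilon_\nu$, both $B$ and $n\geq\epsilon^{-1/\nu}$ may be assumed larger than any given function of $\nu$.

Set $n_1=\lfloor n^{1/4}\rfloor$. The marker blocks use at most $2\ell Bn_1\leq n/2$ coordinates. The remaining $n_0\geq n/2$ coordinates form the key block. Let $m=\min\{\lfloor\omega/2\rfloor,n_0\}$. Draw all $U^k_{ij}$ from $\mathcal{N}(0,I_{n_0}/n_0)$ and all markers uniformly from $\{\pm n_1^{-1/2}\}^{n_1}$, independently.

An $n_0\times m$ matrix with independent $\mathcal{N}(0,1/n_0)$ entries and $m\leq n_0$ has norm above $3$ with probability at most $e^{-n_0/2}$ \cite{davidson}. A vector with law $\mathcal{N}(0,I_{n_0}/n_0)$ has norm below $\frac12$ with probability at most $e^{-n_0/8}$ \cite{laurent}. By \eqref{T} and a union bound, the arrays are regular with probability at least $\frac{19}{20}$. In that case, Lemmas \ref{lem:chain} and \ref{lem:game} show that the game satisfies the assumptions and that
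\begin{align}\label{fail}
s_J(\theta/\rho)\leq\tfrac14\quad\Longrightarrow\quad\|\nabla F(\theta)\|\geq\kappa\rho/32=2\epsilon .
\end{align}

Fix the regulator's random seed, and enforce its budgets on every realization of the game. Treat its output as the intervention of one additional round. Charge $1/n_0$ for every round and a further $1/m$ for a sensitivity round. Put $\tau=1/2560$ and suppose, for a contradiction, that
\begin{align}\label{budget}
\frac{K+1}{n_0}+\frac{K_s}{m}\leq\frac{\tau T}{2}.
\end{align}
In particular, $K+1\leq nT$.

\emph{Step 2: an auxiliary experiment.} The \emph{$k$-truncated game} is obtained by replacing every marker and array with index above $k$ by zero. Run the regulator in phases, one for each $k\in\mathcal{K}$ in increasing order. In phase $k$, answer a round with intervention $\theta$ as follows.
\begin{itemize}
\item If $s_k(\theta/\rho)<\frac1{16}$, answer from the $k$-truncated game and remain in the phase.
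\item Otherwise, answer from the $(k+1)$-truncated game and end the phase.
\end{itemize}
The experiment stops after the last phase or the last round. Recall that index $k+1$ belongs to a marker, so it precedes the next key.

Call a round in phase $k$ \emph{premature} if $s_{k'}(\theta/\rho)\geq\frac1{16}$ for some $k'>k$, with the signals of the untruncated game. Whether a given round lies in phase $k$, and its intervention if it does, are determined by the markers and arrays with index at most $k$. For a fixed $z$ with $\|z\|\leq1$, any later hidden vector $v$ satisfies $v^\T z\geq\frac1{16}$ with probability at most $e^{-n_1/512}$. This is Hoeffding's inequality for markers and the Gaussian tail bound for keys. A premature round therefore occurs with probability at most
\[
(K+1)Je^{-n_1/512}\leq4nT^2e^{-n_1/512}\leq\tfrac1{20}.
\]

Suppose that no round is premature. Then $\theta/\rho\in O_k$ in the first case above, and $\theta/\rho\in O_{k+1}$ in the second. By Lemma \ref{lem:chain}-iii), the truncated and true costs agree for all $x$ and all interventions near $\theta$. So the experiment reproduces the true interaction. If, in addition, not all phases end, the output has $s_J<\frac1{16}$. For regular arrays, \eqref{fail} shows that it is not $\epsilon$-stationary.

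\emph{Step 3: the cost of a phase.} Call a phase \emph{cheap} if it starts and ends, and its rounds are charged at most $\tau$ in total. Fix $k\in\mathcal{K}$ and condition on all markers and arrays with index below $k$. These determine whether phase $k$ starts and the regulator's state at that time. The array $U^k$ is independent of them.

Consider a round in this phase, and let $z=\sigma(\zeta)$, where $\zeta$ is the key block of $\theta/\rho$. The numbers $(U^k_{ij})^\T z$ determine $s_k=(u^k)^\T z$, and hence whether the phase ends. If it does not end, Lemma \ref{lem:chain}-iii) shows that, in the $k$-truncated game, $V^\circ$ and the weights do not involve $U^k$ near $\theta/\rho$. The functions $f_i(\cdot,\theta)$ then depend on $U^k$ only through the numbers $(U^k_{ij})^\T z$. The gradients $\nabla_\theta f_i(x,\theta)$ depend on it only through the vectors $\sum_jx_jU^k_{ij}$.

The phase can thus be simulated by an observer as in Lemma \ref{lem:gauss}, with exactly the stated charges. Let the observer halt when the phase ends, or before any round that would raise the charge above $\tau$. By Lemma \ref{lem:gauss}, the phase is cheap with probability at most $256\tau=\frac1{10}$.

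\emph{Step 4: conclusion.} If all $T$ phases end, \eqref{budget} forces at least $T/2$ of them to be cheap. The expected number of cheap phases is at most $T/10$, so this has probability at most $\frac15$. By Step 2, the event that the arrays are regular and the regulator succeeds has probability at most $\frac15+\frac1{20}=\frac14$. This remains true after averaging over the seed. By hypothesis, however, that event has probability at least $\frac12\cdot\frac{19}{20}$. Hence \eqref{budget} is false.

Now use $n_0\geq n/2$, $K_s\leq K$ and $\lfloor\omega/2\rfloor\geq\omega/3$ to obtain
\[
\frac{\tau T}{2}<\frac{K+1}{n_0}+\frac{K_s}{m}\leq1+\frac{4K}{n}+\frac{3K_s}{\omega}.
\]
For $T\geq4/\tau$, this gives $K/n+K_s/\omega\geq\tau T/16$. Together with \eqref{T} and $\rho=64\epsilon/\kappa$, it proves \eqref{main}.\qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
The cost $f_i$ does not depend on the other members of the independent set containing $i$. By the symmetry of second derivatives, the $i$th difference quotient in \eqref{probe} is therefore the average of $\nabla G_i\,y_i$ along the segment on which only $x_i$ moves, by $\eta y_i$. Since $\nabla G$ is $2$-Lipschitz, this average differs from its value at the NE by at most $\eta\|y_i\|^2$. Summing over $i$ shows that \eqref{probe} is within $\epsilon/128$ of $\nabla G\,y$.

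Assumption \ref{ass1} gives $\|I-\frac18\nabla_xG\|^2\leq1-\frac18+\frac1{16}\leq(\frac{31}{32})^2$. Thus each inner step satisfies
\[
\|y_{\rm new}-y^*\|\leq\tfrac{31}{32}\|y-y^*\|+\epsilon/1024 .
\]
After $t$ steps, an initial error $e_0$ becomes at most $e^{-t/32}e_0+\epsilon/32$. For $k=0$, one has $e_0\leq4$, and the final error is at most $\epsilon/16$. For $k\geq1$, the Lipschitz continuity of $y^*$ gives, inductively, $e_0\leq\epsilon/16+\epsilon/4$. Then $80$ steps restore the bound $\epsilon/16$. By \eqref{hyper},
\begin{align}\label{err}
\|g_k-\nabla F(\theta_k)\|\leq\epsilon/8+\epsilon/128\leq\epsilon/4 .
\end{align}

A returned point is therefore $\epsilon$-stationary. At any other iteration, $\nabla F(\theta_k)^\T g_k/\|g_k\|\geq\epsilon/2$, so
\[
F(\theta_{k+1})\leq F(\theta_k)-\frac{\epsilon^2}{8L}+\frac{\epsilon^2}{32L}=F(\theta_k)-\frac{3\epsilon^2}{32L}.
\]
There are at most $11L\epsilon^{-2}$ such iterations. Iteration $k$ uses $2+(t_k+1)\chi$ rounds, and $t_0=\mathcal{O}(\epsilon^{-2})$. This proves the first claim.

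Forward differences with the stated step have error at most $\epsilon/(4\sqrt n)$ in each coordinate. So the bound $\epsilon/4$ in \eqref{err} holds again, at a cost of $n+1$ rounds per iteration. The same descent argument proves the second claim.\qed

\end{document}
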